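# The Energy Cost of Avoiding Collisions in Contention Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In static contention resolution, an unknown number $n\ge 2$ of anonymous packets share a slotted channel, and each packet leaves once it has sent alone. Biswas, Chakraborty and Young charge $C$ for every collision and achieve total cost $\tilde O(n\sqrt C)$. Their packets avoid collisions by monitoring the channel for at least about $\sqrt C$ slots. We ask whether so much listening is necessary.

We determine the trade-off between cost and energy, the expected number of slots in which a packet sends or listens. Suppose that $C$ is large and the packets know only that $2\le n\le C^2$. Then expected cost $O(n\sqrt C)$ requires energy $\Omega(\sqrt C)$. For each fixed $0\le\alpha\le 1/2$, the best expected cost per packet with energy $O(C^\alpha)$ is $\Theta(C^{(2-\alpha)/3})$. Our matching bounds extend to larger ranges of $n$ and to a known lower bound on $n$, and they assume no fairness.

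We also show that packets that never listen have optimal expected cost $(1\pm o(1))C/\ln C$ each. Finally, if packets may stay after succeeding, the energy needed for expected cost $O(n\sqrt C)$ on the same range drops to $\Theta(\log C)$.

**Keywords:** Distributed computing, contention resolution, collision cost, energy complexity.

## 1 Introduction

Devices that share a channel spend both time and energy to gain access to it. When a collision wastes only one slot, these two resources hardly compete. Sawtooth backoff [2, 9] delivers a batch of unknown size $n$ in $O(n)$ slots, and no packet ever listens.

Biswas, Chakraborty and Young [5] study channels on which a collision costs $C$ slots. Their algorithm, Collision-Aversion Backoff (CAB), lowers the cost from the $\Omega(nC)$ of sawtooth backoff to $\tilde O(n\sqrt C)$. It estimates $n$ from samples of $\tilde\Theta(\sqrt C)$ slots, and every packet is awake for every sampled slot. Their model does not charge for this, but a battery-powered radio pays for each slot it monitors.

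*How much must a packet listen in order to avoid collisions?* In the standard model, estimating $n$ takes very little energy [4, 8], so one might expect that the long samples can be removed. We show that in general they cannot, and we determine how much cost each saving in energy incurs.

### 1.1 Model and Notation

We use the model of [5] and add the option of sleeping. All $n$ packets start in slot 1 and run the same algorithm with private random bits. They have no identifiers. They know $C\ge1$ and an integer **floor** $n_0\ge2$ such that $n\ge n_0$. Taking $n_0=2$ gives them no information. The assumption in [5] that $C\le n^\kappa$ for a known $\kappa$ is a floor of about $C^{1/\kappa}$.

**Multiple Access Channel.** In each slot, a packet sends, listens or sleeps. The slot is **empty**, a **success** or a **collision** according to whether zero, one or several packets send. Senders and listeners learn the outcome, and sleepers learn nothing. Transmissions carry no messages for other packets. A packet is **active** until it succeeds, and then it terminates. We relax the termination rule only in Theorem 4.

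**Metrics.** The **cost** of an execution is its makespan plus $C$ times its number of collisions. An algorithm is **$\rho$-efficient** on a range if its expected cost is at most $\rho n$ for every $n$ in that range. Sending or listening is an **access**. The **energy** is the expected number of accesses by a fixed packet, and the energy on a range is its maximum over that range.

**Notation.** We write $\lg$ for $\log_2$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. Given $\rho$, we put
$$R=\frac{\rho^2}{C},\qquad F(n)=\frac{C^2}{n_0\,\rho^3}+\lg\Big(2+\log_R\frac{n}{n_0}\Big).$$

### 1.2 Our Results

Our algorithm, **Dozing Backoff**, takes $C$, $n_0$ and a target $\rho$ as parameters. It needs no upper bound on $n$.

**Theorem 1.** *Let $2\sqrt C\le\rho\le C$. For every $n\ge n_0$, Dozing Backoff has expected cost $O(\rho n)$ and energy $O(F(n))$.*

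**Theorem 2.** *Let $2\sqrt C\le\rho\le C$ and $N\ge101Rn_0$. Every algorithm that is $\rho$-efficient on $[n_0,N]$ has energy $\Omega(F(N))$ on that range.*

The hidden constants are absolute. If $K\ge1$ is the constant in the cost bound of Theorem 1, we may run Dozing Backoff with target $\rho/K$. Hence, for $2K\sqrt C\le\rho\le C$ and $N\ge101Rn_0$, the least energy of a $\rho$-efficient algorithm is $\Theta(F(N))$.

For packets that never listen, we obtain the leading constant.

**Theorem 3.** *Let $C$ be sufficiently large.*

*(a) Some algorithm that never listens has expected cost at most $(1+o(1))\,nC/\ln C$ for all $n\ge2$.*

*(b) If an algorithm never listens and is $\rho$-efficient on $[n_0,\,n_0\lceil C\ln C\rceil]$, then $\rho\ge(1-o(1))\,C/\ln C$.*

*Both error terms are $O(\ln\ln C/\ln C)$.*

For the range $2\le n\le C^2$, the results are as follows.

| Energy | Optimal expected cost per packet |
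|---|---|
| sending only | $(1\pm o(1))\,C/\ln C$ |
| a sufficiently large constant | $\Theta(C^{2/3})$ |
| $\Theta(C^{\alpha})$ for fixed $0<\alpha\le1/2$ | $\Theta(C^{(2-\alpha)/3})$ |

Our last result identifies the source of the polynomial energy bound. In the **lingering model**, a packet may continue to send and listen after it succeeds. These accesses count toward its energy, and the makespan runs until all packets have left. As before, only collisions are charged $C$.

**Theorem 4.** *Fix a sufficiently large constant $K$, and let $C\ge K^2$ and $N\ge202K^2$. In the lingering model, the least energy of a $K\sqrt C$-efficient algorithm on $[2,N]$ is $\Theta(\log C+\log\log N)$, with constants depending on $K$.*

### 1.3 Why Care About Listening?

Consider the setting of [5], where $C\le n^\kappa$. Theorems 1 and 2 reveal a threshold at $\kappa=2$. For $\kappa\le2$, the long samples are unnecessary, since expected cost $O(n\sqrt C)$ is possible with energy $O(\log\log n)$.

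For $\kappa>2$, every algorithm with expected cost $\tilde O(n\sqrt C)$ needs energy $\tilde\Omega(C^{1/2-1/\kappa})$ at some $n$ near the floor. With $\kappa=4$, for example, each of these $n$ packets makes $\tilde\Omega(n)$ accesses in expectation. Collision aversion is therefore most expensive in energy when a few devices face very costly collisions.

## 2 Related Work

The closest work is [5], which is motivated by the study of WiFi collisions in [1]. CAB has makespan $O(n\sqrt C\log n)$ and expected collision cost $O(n\sqrt C\log^2 n)$, both on a high-probability event. Theorem 1 with $\rho=2\sqrt C$ removes the logarithms, although it bounds the makespan only in expectation. Biswas and Young study the time to a first success under collision costs, for static [6] and dynamic [7] arrivals. The bounds in [5–7] concern time and collisions, and we know of no earlier trade-off between collision cost and energy.

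With unit-cost collisions and devices that exchange messages, Bender et al. [4] achieve constant throughput with $O(\log\log^* n)$ expected accesses. Chang et al. [8] prove lower bounds of that order. Polylogarithmic energy is possible even under adversarial arrivals and jamming [3]. The first term of $F$ remains a lower bound when successful transmissions carry messages (Appendix B).

We borrow several tools. Our upward search follows Willard [14], and our final phase is a run of sawtooth backoff, as in CAB. The exposure process in our lower bound adapts Molle's genie argument [13]. Theorem 3 uses the sending rate of exponential backoff, studied by Kelly and MacPhee [12], and an identity equivalent to Haldane's inverse-sampling estimator [10]. Theorem 4 uses a folklore tournament and the covering argument of Katona and Szemerédi [11], which Chang et al. [8] applied to energy lower bounds.

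## 3 Technical Overview for Upper Bound

Full proofs are in Appendix A. Spreading $n$ packets over $w$ slots costs about $w+Cn^2/w$. This is $O(\rho n)$ when $nC/\rho\le w\le n\rho$. The packets therefore need to know $n$ to within a factor of $R$. We first consider two tempting ways to learn this cheaply.

**Straw Man 1.** To test whether $n$ exceeds $\nu$, let every packet send with probability $1/\nu$ in one slot. This takes one access. However, if $n\approx\nu$, the expected collision cost is $\Theta(C)$, while the budget is $\rho\nu$. The test is affordable only for $\nu\ge C/\rho$.

**Straw Man 2.** Spread the test over many slots and share the work of watching them. A packet that hears something must then tell the others. If the reports use few slots, they collide. If they use many slots, the others must listen for a long time to find one. Our lower bound shows that no arrangement avoids this dilemma.

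### 3.1 Our Approach

**Motivating Sample Size.** Spreading the test over $s$ slots costs about $C/s$ when $n\approx\nu$. Thus $s=\lceil C/(\rho\nu)\rceil$ is enough. We never need to test a value below $\nu=Rn_0$, where $s\approx C^2/(n_0\rho^3)$. This is the first term of $F$.

**Motivating Search Order.** Above $C/\rho$, a test takes one slot and we can afford a binary search. This gives the second term of $F$. Below $C/\rho$, a test with $\nu\ll n$ is too costly, so we descend by factors of two.

### 3.2 Our Algorithm and Overview of Analysis

Define **levels** by $\nu_{-1}=n_0$, $\nu_0=Rn_0$ and, for $j\ge0$,
$$\nu_{j+1}=\begin{cases}2\nu_j&\text{if }\nu_j<C/\rho,\\ R\nu_j&\text{otherwise.}\end{cases}$$
Let $J$ be the least $j\ge0$ with $\nu_j\ge C/\rho$, and let $s_j=\lceil C/(\rho\nu_j)\rceil$. Since $R\ge4$, we have $\nu_0\ge8$, and consecutive levels have ratio in $[2,R]$.

A **sample** at level $j$ has $s_j$ slots. Each active packet **volunteers** with probability $1/\nu_j$, and a volunteer sends in one uniformly random slot of the sample. Active packets listen in all slots of the sample in which they do not send. A **probe** consists of two samples. It is **busy** if both contain a non-empty slot, and **quiet** otherwise.

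> **Dozing Backoff.** Repeat the following *round*.
> 1. Set $j^*\leftarrow$ Search.
> 2. Execute Run$(w)$, where $w$ is the least power of two that is at least $400\rho\,\nu_{j^*-1}$.
>
> **Search.** Probe level $J$.
> - If it is quiet, probe $J-1,J-2,\dots,0$, stopping at the first busy probe. Return the lowest quiet level found.
> - If it is busy, probe $J+1,J+2,J+4,\dots$ until a probe is quiet. Bisect between the last busy level and this quiet level until the two are adjacent. Return the quiet one.
>
> **Run$(w)$.** For $v=w,w/2,\dots,1$, execute the following *stage*.
> 1. *Check slot.* Send with probability $1/v$, and otherwise listen. If the slot is non-empty, abandon the run.
> 2. *Window.* Send in one uniformly random slot out of $v$, and sleep in the others.

All active packets know the result of each probe and check slot, so they stay synchronized. Search probes each level at most once. The level $j^*$ was quiet, and either $j^*=0$ or level $j^*-1$ was busy.

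We cannot afford to repeat a probe until it is correct with high probability. Instead, we show that large errors are rare enough to give $E[w]=O(\rho n)$ and $E[1/w]=O(\rho/(Cm))$ in a round with $m$ packets. The check slots keep the energy of a run constant even when $w$ is far too small.

## 4 Technical Overview for Lower Bound

Full proofs are in Appendix B. Sleeping packets have different views, so we cannot assume that they send with equal probabilities. We restore symmetry with an observer who sees the whole channel but only some of the packets' random bits. To this observer, the other packets are independent and identically distributed.

Let $h_t$ be the probability that one of these other packets sends in slot $t$, provided at least two remain. If $Z$ is the expected number of collisions, then $E\sum_t h_t^2\le5Z$. This inequality limits both how fast packets succeed and how much they hear.

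Call a packet **disturbed** if it hears a non-empty slot before its first transmission, or if that transmission collides.

**Lemma 5.** *The expected number of packets that succeed by time $T$ is at most $1+2Z+\sqrt{5TZ}$.*

**Lemma 6.** *If the energy is at most $L$, a fixed packet is disturbed with probability at most $Z+\sqrt{5LZ}$.*

Now compare $n_0$ packets with $n_1\approx100Rn_0$ packets. If $L\ll C/(\rho n_1)$, most packets are undisturbed in both systems, so they behave identically in both. The small system forces a constant fraction of them to send within $4\rho n_0$ slots. By Lemma 5, that is too fast for the large system.

The second term of $F$ comes from counting the time scales that a packet can reach with few accesses. Theorems 3 and 4 are proved in Appendices C and D.

## 5 Conclusion and Future Work

For a batch of packets that leave on success, we determined the energy needed for a given expected cost, up to constant factors. Three questions remain. First, what is the trade-off when packets arrive over time? Second, our algorithm must distinguish a collision from an empty slot. What happens without this ability? Third, how much energy is needed when lingering is allowed, but each extra transmission has a price between $1$ and $C$?

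# Appendix

## A Analysis for Our Upper Bound

### A.1 Preliminaries

**Fact 1.** *If each term of a positive sequence $(y_j)$ is at least twice the previous one, then $\sum_j\min\{y_j,1/y_j\}\le4$.*

This follows by summing two geometric series. Next, for $k\ge2$, let $\beta_k(q)=\Pr(\mathrm{Bin}(k,q)\ge2)$.

**Fact 2.** *For $0\le q\le1$:*

*(a) $\beta_k(q)=\int_0^q k(k-1)u(1-u)^{k-2}\,du$;*

*(b) $\beta_k(q)\ge h^2/5$, where $h=1-(1-q)^k$.*

*Proof.* Part (a) follows by differentiation. For (b), split the trials into groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. By concavity of $i\mapsto1-(1-q)^i$, a group of size $i$ contains a hit with probability at least $ih/k$. Finally, $\lfloor k/2\rfloor\lceil k/2\rceil\ge2k^2/9$. ∎

### A.2 Correctness and Cost Analysis for Search

Fix a round that starts with $m$ active packets, where $1\le m\le n$. If all of them succeed early, we let the round continue with empty slots, which only overestimates the cost. Let $B_j$ be the event that level $j$ is probed and is busy. Let $Q_j$ be the event that it is probed and is quiet.

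**Lemma 1.** *For $j\ge0$, we have $\Pr(B_j)\le\min\{1,m^2/\nu_j^2\}$. Moreover,*
$$\sum_{j\ge0}\nu_j\Pr(B_j)\le4m,\qquad \sum_{j\ge0}\frac{\Pr(Q_j)}{\nu_j}\le\frac{24}{m}.$$

*Proof.* Draw the volunteering coins in advance, for all $m$ packets and both samples at every level. The event $B_j$ requires a positive coin in each of the two samples at level $j$. These requirements are independent, and each has probability at most $m/\nu_j$. This proves the first claim, and Fact 1 gives the first sum.

Fix a sample at level $j$. A given packet has a positive coin for this sample and for no other with probability at least
$$\frac1{\nu_j}\Big(1-\sum_{i\ge0}\frac2{\nu_i}\Big)\ge\frac1{\nu_j}\Big(1-\frac4{\nu_0}\Big)\ge\frac1{2\nu_j}.$$
If the sample is taken, such a packet is still active and sends in it. Hence $\Pr(Q_j)\le2e^{-m/(2\nu_j)}$. The second sum follows from $ye^{-y/2}\le3\min\{y,1/y\}$ with $y=m/\nu_j$, and Fact 1. ∎

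**Lemma 2.** *Search has expected length $O(F(n))$ and expected collision cost $O(\rho m)$.*

*Proof.* For $j<J$ we have $s_j\le2C/(\rho\nu_j)$, and for $j\ge J$ we have $s_j=1$. So the levels up to $J$ use at most
$$2+\frac{8C}{\rho\nu_0}=2+\frac{8C^2}{n_0\rho^3}$$
slots.

If the upward search first finds a quiet probe at $J+2^G$, then at most $2G+1$ levels above $J$ are probed. Put $G=0$ if there is no upward search. Let $g=\lceil\lg(1+\log_R(n/n_0))\rceil$. For $i\ge0$,
$$\nu_{J+2^{g+i}}\ge n_0R^{2^g+i}\ge4^{i+1}n.$$
Lemma 1 gives $\Pr(G>g+i)\le16^{-(i+1)}$, so $E[G]\le g+1$. This proves the length bound.

For $j\ge J$ we have $C\le\rho\nu_j$. A sample at such a level therefore has expected collision cost at most $\rho\nu_j\min\{1,m^2/\nu_j^2\}$. By Fact 1, these levels contribute at most $8\rho m$.

A level $j<J$ is probed only after $Q_{j+1}$ has occurred. Given the past, each of its samples has expected collision cost at most
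$$C\binom m2\frac1{\nu_j^2s_j}\le\frac{\rho m^2}{2\nu_j}=\frac{\rho m^2}{\nu_{j+1}}.$$
By Lemma 1, these levels contribute at most $48\rho m$. ∎

### A.3 Correctness and Cost Analysis for Run

Appendix C uses Run without check slots, so we treat both versions.

**Lemma 3.** *Suppose that $m$ packets execute Run$(w)$, with or without check slots.*

*(a) The run uses at most $4w$ slots.*

*(b) Its expected number of collisions is at most $128m^2/w$.*

*(c) It leaves some packet active with probability at most $8m/w$.*

*(d) With check slots, each packet makes at most $4$ accesses in expectation.*

*Proof.* Stage $i\ge0$ has window size $w_i=w/2^i$ and at most $2w_i$ slots, which gives (a).

Let $m_i$ be the number of packets entering stage $i$, with $m_i=0$ if the run has been abandoned. Put $x_i=m_i/w_i$ and $\Phi_i=m_i^2/w_i$. Condition on the execution before stage $i$. A packet in this stage enters the next with probability at most $x_i$. Since $m_{i+1}\le m_i$,
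$$E[m_{i+1}]\le x_im_i,\qquad E[m_{i+1}^2]\le x_im_i^2.$$
If $x_i\le1/4$, it follows that $E[x_{i+1}]\le x_i/2$ and $E[\Phi_{i+1}]\le\Phi_i/2$.

Let $\sigma$ be the first stage with $x_\sigma>1/4$, or $\infty$ if there is none. Summing the two contractions gives
$$E\sum_{i\le\sigma}x_i\le\frac{2m}{w},\qquad E\sum_{i\le\sigma}\Phi_i\le\frac{2m^2}{w}.\tag{1}$$

A stage $i<\sigma$ has at most $\binom{m_i}2(w_i^{-1}+w_i^{-2})\le\Phi_i$ expected collisions. The stages from $\sigma$ onward have at most $4w_\sigma\le64\Phi_\sigma$ slots. Now (1) gives (b).

If $\sigma=\infty$, no packet enters the last stage, whose window size is $1$. Thus a packet remains only if $\sigma<\infty$ or some stage $i<\sigma$ has a non-empty check slot. In the first case $4x_\sigma>1$. The check slot of stage $i$ is non-empty with conditional probability at most $x_i$. So the probability in (c) is at most $4E\sum_{i\le\sigma}x_i\le8m/w$.

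With check slots, a packet in stage $i$ enters the next stage with probability at most $(1-1/w_i)^{m_i}x_i\le x_ie^{-x_i}<1/2$. It makes at most two accesses per stage, which gives (d). ∎

### A.4 Analysis of Dozing Backoff

*Proof of Theorem 1.* Consider a round with $m$ packets. The event $j^*=j$ implies $Q_j$, and for $j\ge1$ it also implies $B_{j-1}$. Since $\nu_{j^*}\le R\nu_{j^*-1}$,
$$400\,\frac C\rho\,\nu_{j^*}\le w\le800\rho\,\nu_{j^*-1}.$$
Lemma 1 therefore gives
$$E[w]\le800\rho(n_0+4m),\qquad E[1/w]\le\frac{24\rho}{400\,Cm}.$$

By Lemma 3, the run has expected length $O(\rho n)$ and expected collision cost at most $128Cm^2E[1/w]=O(\rho m)$. It leaves a packet active with probability at most $8mE[1/w]<1/2$, because $\rho\le C$.

We also have $F(n)=O(\rho n)$, since $C^2/\rho^3\le\rho$. By Lemmas 2 and 3(d), the whole round has expected cost $O(\rho n)$ and energy $O(F(n))$. These bounds hold given any earlier history, and the expected number of rounds is at most $2$. ∎

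## B Lower Bound

Fix an algorithm and a number $n$ of packets for which its expected cost is finite. Let $Z$ be the expected number of collisions. Represent each packet's random bits by an independent uniform **seed** in $[0,1]$. A packet's action in a slot is determined by its seed and the outcomes of the earlier slots.

We define an observer who knows all earlier outcomes and the seeds of some **exposed** packets. The other packets are **hidden**. The observer maintains a set $U\subseteq[0,1]$ with this invariant: *given the observer's knowledge, the hidden seeds are independent and uniform on $U$.* Initially all packets are hidden and $U=[0,1]$.

In slot $t$, let $A\subseteq U$ be the set of seeds that would send. The observer knows $A$ and proceeds as follows.

- If at most one hidden seed lies in $A$, expose that packet, if there is one, and delete $A$ from $U$.
- Otherwise, expose the two hidden packets with the smallest seeds in $A$. Delete $A\cap[0,y]$ from $U$, where $y$ is the larger of these two seeds.

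In both cases, the observer learns about each remaining hidden seed only that it avoids the deleted set. The invariant is therefore preserved. The new knowledge also determines the outcome of slot $t$: in the first case all senders are known, and in the second the slot is a collision.

If at least two packets are hidden before slot $t$, let $h_t$ be the conditional probability that a hidden packet sends in that slot. Otherwise, let $h_t=0$.

**Lemma 4.** $E\sum_t h_t^2\le5Z$.

*Proof.* The number of hidden senders is conditionally binomial. By Fact 2(b), slot $t$ is a collision with conditional probability at least $h_t^2/5$. ∎

**Lemma 5.** *The expected number of packets that succeed by time $T$ is at most $1+2Z+\sqrt{5TZ}$.*

*Proof.* A packet that has succeeded is exposed, so we count exposures. At most one occurs while only one packet is hidden. Double exposures occur only in collisions, and account for at most $2Z$ packets in expectation. The expected number of other exposures is at most $E\sum_{t\le T}h_t$. By Cauchy–Schwarz and Lemma 4, this is at most $\sqrt{5TZ}$. ∎

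In particular, suppose that the expected cost is $c$, and take $T=4c$. By Markov's inequality, $3n/4\le1+2c/C+\sqrt{20}\,c/\sqrt C$. Hence $c\ge n\sqrt C/28$, whatever the energy.

**Lemma 6.** *If the energy is at most $L$, a fixed packet is disturbed with probability at most $Z+\sqrt{5LZ}$.*

*Proof.* Fix a packet $u$. Some collision occurs with probability at most $Z$. In an execution without collisions, every exposed packet has succeeded and terminated. If $u$ is disturbed in such an execution, there is a slot in which $u$ is hidden and listens while another hidden packet sends.

Let $\ell_t$ be the probability that $u$ is hidden and listens in slot $t$, given the observer's knowledge before that slot. The hidden seeds are conditionally independent. So the event above occurs in slot $t$ with conditional probability at most $\ell_th_t$. Since $E\sum_t\ell_t^2\le E\sum_t\ell_t\le L$, Cauchy–Schwarz and Lemma 4 give $E\sum_t\ell_th_t\le\sqrt{5LZ}$. ∎

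For the rest of this section, assume the hypotheses of Theorem 2. Let $L\ge1$ be the energy on $[n_0,N]$, and put $n_1=\lceil100Rn_0\rceil\le N$. For every $n$ in the range, $Z\le\rho n/C$.

**Lemma 7.** *If $\rho n_1\le C$, then for some $n\in\{n_0,n_1\}$ a fixed packet is disturbed with probability greater than $1/8$.*

*Proof.* Suppose not. Let $\tau$ be the first slot in which a packet would send if it heard only empty slots. This depends only on its seed, so its distribution does not depend on $n$. An undisturbed packet succeeds in slot $\tau$.

Put $T=4\rho n_0$. With $n_0$ packets, the makespan is at most $T$ with probability at least $3/4$. Hence $\Pr(\tau\le T)\ge5/8$. With $n_1$ packets, each packet therefore succeeds by time $T$ with probability at least $1/2$. Lemma 5 gives
$$n_1/2\le3+\sqrt{20Rn_0n_1}\le3+0.45\,n_1.$$
This is false because $n_1\ge800$. ∎

**Lemma 8.** $L=\Omega\big(\lg(2+\log_R(N/n_0))\big)$.

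*Proof.* Take $n\ge8$ in the range and put $T=nC/(80\rho)$. We claim that a fixed packet succeeds by time $T$ with probability at most $1/2$. If $\rho\le C/16$, Lemma 5 and symmetry bound this probability by $1/8+1/8+1/4$. Otherwise $T<n/5$, and each slot has at most one success.

Apply Markov's inequality to the makespan and to the number of accesses. With probability at least $1/2-1/4-1/8=1/8$, the packet makes at most $8L$ accesses and succeeds in
$$I_n=\big(nC/(80\rho),\ 4\rho n\big].$$

The endpoints of $I_n$ have ratio $320R$. These intervals are thus disjoint for the sizes $n=4n_0\lceil320R\rceil^i\le N$, where $i=0,1,\dots$. Let $M\ge1$ be the number of such sizes. Since $R\ge4$, we have $\lceil320R\rceil\le R^6$ and so $\log_R(N/n_0)\le7M$.

For a fixed seed, the time of each access is determined by the feedback from earlier accesses. So over all possible feedback, the first $\lfloor8L\rfloor$ accesses fall in a set of at most $3^{8L}$ slots. For a random seed, this set meets each of the $M$ disjoint intervals with probability at least $1/8$. Hence $M/8\le3^{8L}$. Together with $L\ge1$, this proves the claim. ∎

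*Proof of Theorem 2.* Put $z=\rho n_1/C$ and suppose that $Lz\le1/400$. Then $z\le1/400$. For both $n_0$ and $n_1$, Lemma 6 bounds the probability of being disturbed by $z+\sqrt{5Lz}<1/8$. This contradicts Lemma 7. Therefore
$$L>\frac{C}{400\rho n_1}=\Omega\Big(\frac{C^2}{n_0\rho^3}\Big).$$
Lemma 8 supplies the other term of $F(N)$. ∎

**Remark.** The bound $L=\Omega(C^2/(n_0\rho^3))$ also holds if packets share random bits and successful transmissions carry arbitrary messages. Give the shared bits to the observer at the start. Every successful sender is exposed, so the observer can compute its message. Lemmas 4–7 are unchanged.

## C Packets That Never Listen

### C.1 Upper Bound

Let $k=\lfloor\lg(C/\ln^9C)\rfloor$ and $b=2^k$. Let $\varepsilon$ be the largest power of two that is at most $\ln^{-6}C$.

Epoch $i\ge0$ has **size** $2^i$. It starts with $2^i$ **main slots**, labeled $t=2^i,\dots,2^{i+1}-1$. If $\varepsilon2^i\ge1$, it continues with Run$(\varepsilon2^i)$ without check slots.

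Each packet picks a **class** uniformly from $\{0,\dots,k-1\}$. It takes part only in epochs whose index is congruent to its class modulo $k$. In such an epoch it sends in one main slot, choosing label $t$ with probability $\lg(1+1/t)$. These probabilities sum to $1$. If it fails, it joins the run of that epoch.

*Proof of Theorem 3(a).* We bound three contributions.

*Collisions in main slots.* Draw all classes and main-slot choices in advance. Packets choose label $t$ independently, each with probability $q_t=\lg(1+1/t)/k\le1/(t\ln b)$. Let $V$ have density $n(n-1)u(1-u)^{n-2}$ on $[0,1]$, so that $E[1/V]=n$. By Fact 2(a), the expected number of these collisions is at most
$$\sum_{t\ge1}\beta_n(q_t)\le\sum_{t\ge1}\Pr\Big(t\le\frac1{V\ln b}\Big)\le\frac{n}{\ln b}.$$

*Collisions in runs.* Suppose that $Y$ packets join the run in the epoch of size $w$. A participant picks any given main slot with probability at most $2/w$. Hence $E[Y]\le2n^2/w$ and $E[Y^2]\le2n^3/w$. By Lemma 3, the expected number of collisions in this run is at most
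$$\min\{4\varepsilon w,\ 256n^3/(\varepsilon w^2)\}.$$
Sum over powers of two, splitting at $w=n\varepsilon^{-2/3}$. The total is $O(\varepsilon^{1/3}n)=O(n/\ln^2C)$.

*Makespan.* An epoch of size $w$ ends by time $4w$. Fix a class, and list its epoch sizes that are at least $16n/\varepsilon$ as $w,wb,wb^2,\dots$. Then $w\le16nb/\varepsilon$.

Let $p_r$ be the probability that the class has an active packet when the epoch of size $wb^r$ starts. Lemma 3(c) gives
$$p_{r+1}\le\frac{8n}{\varepsilon wb^r}\,p_r\le\frac{p_r}2.$$
It follows that $wb^{r+1}p_{r+1}\le(8nb/\varepsilon)2^{-r}$. So the class finishes in expected time at most $4w+4\sum_{r\ge1}wb^rp_r=O(nb/\varepsilon)$. Summing over classes bounds the expected makespan by $O(knb/\varepsilon)=O(nC/\ln^2C)$.

The expected cost is thus at most $nC/\ln b+O(nC/\ln^2C)$. Finally, $\ln b=\ln C-O(\ln\ln C)$. ∎

### C.2 Lower Bound

*Proof of Theorem 3(b).* An active packet that never listens knows only that all its transmissions have failed. Its seed therefore fixes a set of slots, in which it sends until it succeeds.

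Split $kn_0$ packets into $k$ groups of size $n_0$. With the same seeds, compare the joint execution to the $k$ independent executions in which each group is alone. We claim that a packet active in its group's execution is also active in the joint execution. This follows by induction on the slots. If such a packet is the only sender in the joint execution, then by the induction hypothesis it is also the only sender in its group's execution.

Consequently, if two groups each have a success in slot $t$ when alone, the joint execution has a collision in slot $t$. Let $q_t$ be the probability that slot $t$ is a success with $n_0$ packets, and put $D=\lceil C\ln C\rceil$. Then
$$\sum_t\beta_k(q_t)\le\frac{\rho kn_0}{C}\qquad(2\le k\le D).\tag{2}$$

Summing a geometric series in Fact 2(a) gives
$$\sum_{k\ge2}\frac{\beta_k(q)}{k(k-1)}=q.$$
The terms with $k>D$ contribute at most $1/D$. Divide (2) by $k(k-1)$, sum over $2\le k\le D$, and keep only the slots $t\le n_0C$. This gives
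$$\sum_{t\le n_0C}q_t-\frac{n_0C}{D}\le\frac{\rho n_0}{C}(1+\ln D).$$

We may assume that $\rho\le C/\ln C$. By Markov's inequality, all $n_0$ packets succeed by time $n_0C$ with probability at least $1-1/\ln C$. The left side is therefore at least $n_0(1-2/\ln C)$. We conclude that
$$\rho\ge\frac{(1-2/\ln C)\,C}{1+\ln D}=\Big(1-O\Big(\frac{\ln\ln C}{\ln C}\Big)\Big)\frac{C}{\ln C}.\qquad∎$$

## D Packets That May Linger

We prove the two directions of Theorem 4.

### D.1 Upper Bound

Run Dozing Backoff with $\rho=2\sqrt C$ and $n_0=2$. Modify each sample at a level $j<J$ so that packets sleep through it except when sending. Each packet that succeeds in the sample owns a distinct slot of it. Append the following steps.

1. Form a balanced binary tree whose leaves are the $s_j$ slots, with each owner as the survivor of its leaf. Process the internal nodes from the bottom up, using one slot each. The survivor of the left subtree, if any, sends. The survivor of the right subtree, if any, listens and leaves if the slot is non-empty.
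2. The survivor of the root, if any, sends in one more slot and leaves.
3. In a final slot, all packets that collided in the sample send.

Each subtree containing an owner has exactly one survivor, so Steps 1 and 2 have no collisions. Step 3 is a collision if the sample had one, and is empty otherwise. Thus the added steps do not change the set of active packets. By accessing the last two slots, every active packet learns whether the sample had a non-empty slot.

The modified algorithm makes the same decisions as the original. Its length at most triples and its number of collisions at most doubles, so its expected cost is $O(n\sqrt C)$.

A sample now takes $O(1)$ accesses per active packet, and there are $J=O(\log C)$ modified levels. Each packet enters at most one tournament, which takes $O(\log C)$ accesses. The proofs of Lemma 2 and Theorem 1 now give energy $O(\log C+\log\log N)$. ∎

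### D.2 Lower Bound

Take $\rho=K\sqrt C$ and $n_0=2$, so that $R=K^2$ and $n_1=\lceil200K^2\rceil$ are constants. Among the lemmas of Appendix B, only Lemma 6 uses termination on success. Lemmas 7 and 8 still apply, with a packet's success meaning its first one. Lemma 8 gives $L=\Omega(\log\log N)$.

It remains to show that $L=\Omega(\log C)$. Since $L\ge1$, we may assume that $C$ is large enough that $\rho n_1\le C$.

Put $\ell=\lceil16n_1L\rceil$. For a seed $x$, consider the first $\ell$ accesses of a packet that is alone on the channel, or all its accesses if there are fewer. Let $S(x)$ be the set of these slots in which it sends, and $W(x)$ the set in which it listens. Let $X$ and $Y$ be independent seeds, and put $\mu_t=\Pr(t\in S(X))$.

Color the slots red or blue, independently and uniformly. Say that $x$ **fits** if all of $S(x)$ is red and all of $W(x)$ is blue. Each seed fits with probability at least $2^{-\ell}$. Conditioning on the coloring and applying Jensen's inequality gives
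$$\Pr\big(X\text{ and }Y\text{ fit, and }t\in S(X)\cap S(Y)\big)\ge4^{-\ell}\mu_t^2.$$

Suppose that both seeds fit and $S(X)\cap S(Y)\ne\emptyset$. In the two-packet execution, neither packet hears the other before the first slot of this intersection, so they collide there. The intersection has at most $\ell$ slots, and two packets collide with probability at most $2K/\sqrt C$. Summing over $t$ yields
$$\sum_t\mu_t^2\le\frac{2K\ell\,4^\ell}{\sqrt C}.$$

Say that $x$ **meets** $y$ if $S(x)$ intersects $S(y)\cup W(y)$. By a union bound and Cauchy–Schwarz,
$$\Pr(X\text{ meets }Y)\le\Big(\ell\sum_t\mu_t^2\Big)^{1/2}\le\sqrt{2K}\,\ell\,2^\ell C^{-1/4}=:\delta.$$

Now take $n\in\{2,n_1\}$. Except with probability $n_1^2\delta+1/16$, no packet's seed meets another's and no packet makes more than $\ell$ accesses. On this event, induction on the slots shows that every packet behaves as if it were alone. In particular, no packet is disturbed.

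Lemma 7 therefore forces $n_1^2\delta>1/16$. Hence $\ell\,2^\ell=\Omega(C^{1/4})$, and so $L=\Omega(\log C)$. ∎
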